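# Sharp deviation bounds for rotation invariant statistics and kernel density estimators for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For samples from a continuous and strictly positive density on the circle, or on any compact homogeneous space, we show that rotation invariance of the indexing class removes the envelope term from Talagrand's inequality. For fixed $t>0$, and uniformly over such classes, the supremum $Z$ of the empirical process is at most $(1+o(1))(\lfloor t+2\rfloor\,\mathrm EZ+\sigma\sqrt{2tn\log n})$ with probability at least $1-n^{-t}$, where $\sigma^2$ is the largest variance in the class. We also prove a covering inequality of optimal order for invariant sets of samples. For the same densities and any sequence of bounded kernels, the uniform deviation of a circular density estimator from its expectation is almost surely eventually at most $3+o(1)$ times its mean plus $\sqrt{(2+o(1))\log n}$ maximal standard deviations. Neither of these two constants can be lowered.

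KEYWORDS: circular data; density estimation; empirical processes; concentration inequalities; rotation invariance.

AMS 2020 SUBJECT CLASSIFICATIONS: 60E15, 62G07, 62H11

## 1 Introduction

Let $X_1,\ldots,X_n\in[0,2\pi[$ be independent angles with a common density $f$. We consider the delta sequence estimators (Walter and Blum, 1979; Tenreiro, 2022)
$$\hat f_n(\theta)=\frac1n\sum_{i=1}^n\delta_n(\theta-X_i),\tag{1}$$
where each $\delta_n$ is a bounded Borel function with period $2\pi$. They include the standard kernel estimator of Hall, Watson, and Cabrera (1987) and Bai, Rao, and Zhao (1988). They also include the Parzen–Rosenblatt (PR) type estimator, for which $\delta_n(\theta)$ is proportional to $K(\theta/h)$ on $[-\pi,\pi[$. Tenreiro (2024) proves strong uniform consistency of the latter when $f$ is continuous, $K$ has bounded variation, $h\to0$ and $nh^2/\log\log n\to\infty$. He conjectures that $nh/\log n\to\infty$ can replace the last condition for suitable kernels.

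The sharpest results of this kind for linear data (Giné and Guillou, 2002; Einmahl and Mason, 2005) are obtained in two steps. The mean of the uniform deviation is bounded first, and the inequality of Talagrand (1996) then gives an almost sure bound. This paper is about the second step. For a countable class $\mathcal G$ of functions, write
$$Z=\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\big(g(X_i)-\mathrm Eg(X_i)\big)\Big|,\qquad\sigma^2=\sup_{g\in\mathcal G}\mathrm{Var}\,g(X_1),$$
and let $b$ be a uniform bound for the centred functions. In the form due to Bousquet (2002), the inequality states that, with probability at least $1-e^{-u}$,
$$Z\le\mathrm EZ+\sqrt{2u(n\sigma^2+2b\,\mathrm EZ)}+bu/3.\tag{2}$$
The Borel–Cantelli lemma requires $u$ of order $\log n$, so the envelope $b$ forces a condition on the height of $\delta_n$. For general classes it cannot be dropped. If the data are uniform and $\mathcal G$ consists of the indicator of one arc of probability $1/n$, then $\mathrm EZ\le1$ and $n\sigma^2\le1$, but $Z$ reaches the order $\log n/\log\log n$ with probability $1/n$.

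The class $\{\delta_n(\theta-\cdot)\}$, however, is invariant under rotations. We prove that this is enough. If $f$ is continuous and strictly positive and $t,\epsilon>0$ are fixed, then for all large $n$ and every invariant class,
$$P\Big(Z>(1+\epsilon)\big(\lfloor t+2\rfloor\,\mathrm EZ+\sigma\sqrt{2tn\log n}\,\big)\Big)\le n^{-t}.\tag{3}$$
This is the concentration inequality of a Gaussian process, with the mean multiplied by an integer. The coefficient of $\sigma$ is optimal, and so is the integer whenever $t\notin\mathbb N$. There is no condition on the entropy of the class or on the size of its envelope. When $b\log n$ is negligible, (2) is the better bound. When $b$ and $\sigma\sqrt{n\log n}$ are at most of order $\mathrm EZ$, (3) gives $O(\mathrm EZ)$, whereas (2) may lose a factor $\log n$.

We also prove a version for sets. If an invariant set of samples of size $n$ has probability $e^{-u}$, with $u\ge1$, then $q$ of its members cover a sample of size $(1-\epsilon)n$, except with probability $O(n(u/n)^q)$. This order is optimal. The closest earlier result is the control by $q$ points of Talagrand (1995, §3.1), which needs no symmetry. It leaves $k$ observations uncovered and has the bound $q^{-k}e^{qu}$, which is polynomially small only if $q+k$ is at least of order $\log n/\log\log n$.

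That transitive symmetry can gain a logarithm is familiar on the discrete cube (Kahn, Kalai, and Linial, 1988; Friedgut and Kalai, 1996), where Ellis and Narayanan (2017) used it for a related covering question. There are counterparts for Gaussian norms (Paouris, Tikhomirov, and Valettas, 2019). These arguments rest on hypercontractivity, which degenerates for sparse samples. Variance bounds of a similar type for Poisson functionals, under a monotonicity assumption, are given by Bhattacharjee and O'Clarey (2026). From Marton (1996) we borrow the idea of coupling one coordinate at a time under the chain rule for entropy. We combine it with the following observation: such a coupling is obstructed only on a small predictable set, and independently rotated small sets very rarely have a point in common.

Section 2 contains the covering inequality and Section 3 the proof of (3). Section 4 applies both to the estimators (1). The optimality statements are proved in Section 5, and Section 6 concludes.

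## 2 Covering a sample

In Sections 2 and 3, $\mathbb S$ is a compact metric space on which a compact metrizable group acts continuously and transitively. Circles, tori and spheres are examples. We call the group elements rotations, and let them act on $\mathbb S^n$ coordinatewise. The law $\nu$ of the observations is assumed to have a continuous and strictly positive density with respect to the invariant probability $\mu$. Measurable means universally measurable, and we use Borel versions of all densities.

An *invariant class* is a uniformly bounded family $\mathcal G=\{g_\omega\}$, indexed by a Polish space, such that $(\omega,x)\mapsto g_\omega(x)$ is Borel and $g\circ\gamma\in\mathcal G$ for every $g\in\mathcal G$ and every rotation $\gamma$. Suprema over such a class are measurable and have measurable approximate maximizers (Bertsekas and Shreve, 1978, §7.7).

Given $\eta\in]0,1[$, uniform continuity provides a symmetric open neighbourhood $U$ of the identity such that the image measures $\gamma\nu$ satisfy
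$$(1-\eta)\nu\le\gamma\nu\le(1-\eta)^{-1}\nu,\qquad\gamma\in U.\tag{4}$$
A *small rotation* is a random $\gamma$ drawn from Haar measure conditioned on $U$. A Haar distributed rotation sends any point to a point with law $\mu$. Hence there is $\Lambda\ge1$, depending on $\nu$ and $\eta$, such that a small rotation satisfies
$$P(\gamma^{-1}x\in B)\le\Lambda\nu(B)\quad\text{for all }x\in\mathbb S\text{ and all Borel sets }B.\tag{5}$$
When $\nu=\mu$ we may take the whole group as $U$ and $\Lambda=1$. The constants below then do not depend on the space.

Densities in these two sections are taken with respect to $\nu$ or its powers. For a density $\lambda$ on $\mathbb S$ we write $\lambda(B)=\int_B\lambda\,d\nu$ and $H(\lambda)=\int\lambda\log\lambda\,d\nu$. We also write $Y_{<i}=(Y_1,\ldots,Y_{i-1})$. The first lemma collects standard facts on entropy.

**Lemma 1.** *a) If $\lambda$ is a density, $0<\tau\le1$ and $B=\{|\lambda-1|>\tau\}$, then*
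$$\nu(B)+\lambda(B)\le18\tau^{-2}H(\lambda),\qquad\int_{B^c}(\lambda-1)^2d\nu\le2(1+\tau)H(\lambda).$$

*b) Let $(Y_1,\ldots,Y_n)$ be exchangeable with density at most $e^u$. Let $\lambda_i$ be the conditional density of $Y_i$ given $Y_{<i}$, and put $e_i=\mathrm EH(\lambda_i)$. Then $\sum_ie_i\le u$, and $e_i\le u/(\eta n)$ for $i\le(1-\eta)n$.*

Proof: We have $H(\lambda)=\int\varphi(\lambda)d\nu$ with $\varphi(s)=s\log s-s+1$, and Taylor's formula gives $\varphi(s)\ge(s-1)^2/(2\max(1,s))$. Part a) follows, since $|s-1|>\tau$ implies $|s-1|\ge\tau(1+s)/3$.

By the chain rule, $\sum e_i$ is the relative entropy of the joint law, which is at most $u$. By exchangeability, $\lambda_i$ is also the conditional density of $Y_{i+1}$ given $Y_{<i}$. Convexity of $H$ then gives $e_i\le e_{i+1}$, so $(n-i+1)e_i\le u$. ■

**Theorem 1.** *Let $q\in\mathbb N$ and $\epsilon\in]0,1[$. There is $C=C(\nu,q,\epsilon)$ with the following property. Let $u\ge1$ and $m\le(1-\epsilon)n$. Let $A\subset\mathbb S^n$ be measurable and invariant under rotations and permutations, with $\nu^n(A)\ge e^{-u}$. Then a sample $X_1,\ldots,X_m$ from $\nu$ can be defined jointly with random elements $Y^1,\ldots,Y^q$ of $A$ so that, with probability at least*
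$$1-Cn(u/n)^q,$$
*the sample splits into $q$ groups, the $j$th of which is a subsequence of $Y^j$.*

Proof: Choose $\eta$ with $(1-\eta)^{4q+1}>1-\epsilon$. Let $\tilde Y^1,\ldots,\tilde Y^q$ have law $\nu^n(\cdot\,|A)$, let $\gamma_1,\ldots,\gamma_q$ be small rotations, and let $V^0$ have law $\nu^n$, all of them independent. Put $Y^j=\gamma_j\tilde Y^j\in A$. We use only the indices $i\le(1-\eta)n$.

Let $\lambda^j_i$ be the conditional density of $\tilde Y^j_i$ given $\tilde Y^j_{<i}$, and let $B^j_i$ be the image under $\gamma_j$ of $\{|\lambda_i^j-1|>\eta\}$. By (5) and Lemma 1, for every fixed $x$,
$$P\big(x\in B^j_i\text{ or }Y^j_i\in B^j_i\big)\le\frac{18\Lambda u}{\eta^3n}.\tag{6}$$
For $j=1,\ldots,q$, set $V^j_i=Y^j_i$ if neither $V^{j-1}_i$ nor $Y^j_i$ lies in $B^j_i$, and set $V_i^j=V_i^{j-1}$ otherwise.

If no replacement occurs at index $i$, then the event in (6) holds with $x=V^0_i$ for every $j$. Given $V_i^0$, these $q$ events are independent. So, outside an event of probability at most $n(18\Lambda u/(\eta^3n))^q$, every $V_i^q$ is one of $Y_i^1,\ldots,Y_i^q$.

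It remains to extract a sample from $V^q$. Condition on the rotations and on all variables with index less than $i$, and write $B=B^j_i$. Then $V_i^{j-1}$ and $Y_i^j$ are independent, with densities $p$ and $\psi$, say. By (4), $(1-\eta)^2\le\psi\le(1-\eta)^{-2}$ outside $B$. Suppose that $p\ge a$. The density of $V_i^j$ equals $p$ on $B$, and at $x\notin B$ it equals
$$\psi(x)p(B^c)+p(x)\psi(B)\ge a\big((1-\eta)^2\nu(B^c)+\psi(B)\big)\ge a(1-\eta)^4.$$
By induction, the conditional density $p_i$ of $V_i^q$ is at least $a_*=(1-\eta)^{4q}$.

Retain $V_i^q$ with probability $a_*/p_i(V_i^q)$. Whatever the past, a point is retained with probability $a_*$ and then has law $\nu$. The retained points are therefore a sample from $\nu$ of independent binomial size. By the choice of $\eta$, this size is less than $m$ with probability exponentially small in $n$. Take the first $m$ retained points, completed by independent ones if necessary. ■

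Call $\Phi$ an *invariant subadditive statistic* if it is a nonnegative measurable function of finite sequences in $\mathbb S$ which is invariant under rotations and permutations, does not decrease when a point is added, and is subadditive under concatenation. Write $\Phi_n=\Phi(X_1,\ldots,X_n)$.

**Corollary 1.** *a) For every invariant subadditive statistic, and $q,u,m,C$ as in Theorem 1,*
$$P(\Phi_n\le w)\ge e^{-u}\quad\Longrightarrow\quad P(\Phi_m>qw)\le Cn(u/n)^q.$$

*b) Let $\Phi_n=\sup_{g\in\mathcal G}\sum_{i\le n}g(X_i)$, where $\mathcal G$ is an invariant class of nonnegative functions. For $q\in\mathbb N$, $\epsilon\in]0,1/2[$ and $n\ge n_0$,*
$$P\big(\Phi_n>(q+\epsilon)\mathrm E\Phi_n\big)\le Cn^{1-q},\qquad P\big(\Phi_n<(\tfrac12-\epsilon)\mathrm E\Phi_n\big)\le\exp(-n^{1/3}),$$
*where $C$ and $n_0$ depend only on $\nu$, $q$ and $\epsilon$.*

Proof: For a), apply Theorem 1 to $A=\{\Phi\le w\}$.

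For b), take $m=\lfloor(1-\eta)n\rfloor$ with $\eta$ small and $n\ge1/\eta$. Deleting $n-m$ randomly chosen terms from a sum of $n$ nonnegative terms removes on average a fraction at most $2\eta$ of it. With probability at least $1/2$, it removes a fraction at most $4\eta$. Hence $P(\Phi_n>z)\le2P(\Phi_m>(1-4\eta)z)$. Part a) now gives, for every $\epsilon>0$,
$$P(\Phi_n\le w)\ge e^{-u}\quad\Longrightarrow\quad P\big(\Phi_n>(q+\epsilon)w\big)\le Cn(u/n)^q.\tag{7}$$
By Markov's inequality, (7) applies to $w=(1+\epsilon)\mathrm E\Phi_n$ with $u$ depending only on $\epsilon$. As $\epsilon$ is arbitrary, this proves the first bound.

By transitivity $\Phi_1$ is a constant, which we may suppose positive, and $\Phi_1\le\Phi_n\le n\Phi_1$. Suppose that $P(\Phi_n\le w)\ge\exp(-n^{1/3})$. Then $\Phi_n\le nw$ always, and (7) with $q=2$ and $q=4$ gives
$$\mathrm E\Phi_n\le\big(2+\epsilon+5Cn^{-1/3}+Cn^{-2/3}\big)w.$$
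For large $n$ this excludes $w=(\frac12-\epsilon)\mathrm E\Phi_n$. ■

## 3 Deviations of the empirical process

Centred sums are not monotone in the sample, so a covering does not control them. We replace it with an exact decomposition. For $x\in\mathbb S^m$ write
$$S_x(g)=\sum_{i=1}^m\Big(g(x_i)-\int g\,d\nu\Big),\qquad\|S_x\|=\sup_{g\in\mathcal G}|S_x(g)|.$$
Let $Z$ and $\sigma$ be as in Section 1, and put $M=\sup_{g\in\mathcal G}\int|g|\,d\nu$. If $\int v\,d\nu=0$, then
$$|v|_{\mathcal G}:=\sup_{g\in\mathcal G}\Big|\int gv\,d\nu\Big|\le\min\big(\sigma\|v\|_2,\;M\|v\|_\infty\big).\tag{8}$$

**Lemma 2.** *Let $m\le n$ and $c>0$. Let $Y$ be a random element of $\mathbb S^m$ such that the conditional density of $Y_i$ given $Y_{<i}$ is $1+v_i$, with $|v_i|\le c$. Then*
$$\mathrm E\|S_Y\|\le(1+c)\,\mathrm EZ+\sum_{i=1}^m\mathrm E|v_i|_{\mathcal G}.$$

Proof: Given $Y$, and independently for each $i$, let $Y_i^*=Y_i$ with probability $1/(1+c)$. Otherwise draw $Y_i^*$ from the density $1-v_i/c$. Given $Y_{<i}$ and $Y^*_{<i}$, the density of $Y_i^*$ is $\big((1+v_i)+(c-v_i)\big)/(1+c)=1$. So $Y^*$ is a sample from $\nu$, and $\mathrm E\|S_{Y^*}\|\le\mathrm EZ$ by Jensen's inequality. For every $g$,
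$$S_Y(g)=(1+c)\,\mathrm E\big(S_{Y^*}(g)\,\big|\,Y\big)+\sum_i\int gv_i\,d\nu.$$
Take suprema and then expectations. ■

**Theorem 2.** *Let $t,\epsilon>0$, and let $q>1+t$ be an integer.*

*a) There is $n_0=n_0(\nu,t,q,\epsilon)$ such that, for $n\ge n_0$ and every invariant class,*
$$P\Big(Z>(1+\epsilon)\big(q\,\mathrm EZ+\sigma\sqrt{2tn\log n}\,\big)\Big)\le n^{-t}.$$

*b) If $0<\kappa<\frac12-\frac{1+t}{2q}$, the same holds with $Mn^{1-\kappa}$ in place of $\sigma\sqrt{2tn\log n}$, with $n_0$ depending also on $\kappa$.*

Proof: We may assume that $\mathcal G=-\mathcal G$ and $\mathrm EZ>0$. Put $u=t\log n$. Suppose that $z>0$ and that $A=\{x\in\mathbb S^n:\|S_x\|>z\}$ has probability greater than $e^{-u}$. We shall bound $z$ by splitting a sample conditioned on $A$ into $q$ samples covered by Lemma 2 and a negligible remainder.

Fix a small $\eta>0$ and thresholds $\tau_1,\ldots,\tau_q\in]0,\eta]$, to be chosen in Step 5. Let $m=\lfloor(1-\eta)n\rfloor$. Let $\rho$ be the density of the first $m$ coordinates under the exchangeable law
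$$(1-\eta)\,\nu^n(\cdot\,|A)+\eta\,\nu^n,$$
and let $e_i$ be the entropies of this law, as in Lemma 1b). Note that $\eta\le\rho\le e^u$.

Under a probability $\mathbb P$, let $X^0$ have law $\nu^m$ and be independent of all the auxiliary randomness used below. Let $\mathbb Q$ have density $\rho(X^0)$ with respect to $\mathbb P$. A sum over $n$ indices is $n/m$ times the average of its subsums over $m$ indices. By exchangeability, therefore, $\mathrm E_{\mathbb Q}\|S_{X^0}\|\ge(m/n)(1-\eta)z$. So for large $n$ there is a measurable choice $x\mapsto g_x\in\mathcal G$ with
$$\mathrm E_{\mathbb Q}S_{X^0}(g_{X^0})\ge(1-\eta)^4z.\tag{9}$$

*Step 1: construction.* For $j=1,\ldots,q$ we construct $Y^j,V^j,X^j\in\mathbb S^m$ from $X^{j-1}$. We use a new independent sample $W^j$ with law $\nu^m$ and a new independent small rotation $\gamma_j$.

Proceed by induction on $i$. Let $\bar\lambda^j_i$ be the conditional density under $\mathbb Q$ of $X_i^{j-1}$ given $Y^j_{<i}$, whose existence is checked in Step 2. Put $B_i^j=\{|\bar\lambda_i^j-1|>\tau_j\}$. This set is a fixed function of $Y^j_{<i}$, used under both $\mathbb P$ and $\mathbb Q$. Define
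$$(Y_i^j,V_i^j)=\begin{cases}(X_i^{j-1},W_i^j)&\text{if neither of these two points lies in }B_i^j,\\[2pt](W_i^j,X_i^{j-1})&\text{otherwise.}\end{cases}\tag{10}$$
The condition is symmetric in the two points, so for a given $B^j_i$ this map is an involution preserving $\nu\otimes\nu$.

Next, independently for each $i$, let $X_i^j=\gamma_jV_i^j$ with probability $1-\eta$. Otherwise draw $X_i^j$ from $\eta^{-1}\big(\nu-(1-\eta)\gamma_j\nu\big)$, which is a probability by (4). For each value of $\gamma_j$, this transition preserves $\nu$.

*Step 2: the samples $Y^j$.* Let $\mathcal F_i$ be generated by the rotations and all variables with index at most $i$. Under $\mathbb Q$, the conditional density $\lambda_i^0$ of $X_i^0$ given $\mathcal F_{i-1}$ is its conditional density given $X^0_{<i}$. Given $\mathcal F_{i-1}$, the point $X_i^j$ is obtained from $X_i^{j-1}$ by a Markov kernel preserving $\nu$. It therefore has a conditional density $\lambda_i^j$, and both $H(\lambda_i^j)$ and $\|\lambda_i^j-1\|_1$ are nonincreasing in $j$.

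Now $\bar\lambda_i^j=\mathrm E_{\mathbb Q}(\lambda_i^{j-1}\,|\,Y^j_{<i})$. Convexity and Lemma 1a) give
$$\mathrm E_{\mathbb Q}H(\bar\lambda_i^j)\le e_i,\qquad\mathrm E_{\mathbb Q}\big(\nu(B_i^j)+\bar\lambda_i^j(B_i^j)\big)\le18e_i/\tau_j^2.\tag{11}$$
Write $B=B_i^j$ and $\bar\lambda=\bar\lambda_i^j$. By (10), the conditional density under $\mathbb Q$ of $Y_i^j$ given $Y^j_{<i}$ equals $1$ on $B$, and equals $\bar\lambda(y)\nu(B^c)+\bar\lambda(B)$ at $y\notin B$. It is thus $1+v_i^j$, where
$$v_i^j(y)=\mathbb 1_{B^c}(y)\int_{B^c}\big(\bar\lambda(y)-\bar\lambda(y')\big)\,d\nu(y').$$
On $B^c$ this is $\nu(B^c)$ times the difference between $\bar\lambda$ and its average over $B^c$. Consequently
$$|v_i^j|\le2\tau_j,\qquad\|v_i^j\|_2^2\le\int_{B^c}(\bar\lambda-1)^2d\nu.\tag{12}$$
Lemma 2 yields
$$\sum_{j=1}^q\mathrm E_{\mathbb Q}\|S_{Y^j}\|\le q(1+2\eta)\,\mathrm EZ+\Delta,\qquad\Delta=\sum_{j=1}^q\sum_{i=1}^m\mathrm E_{\mathbb Q}|v_i^j|_{\mathcal G}.\tag{13}$$

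*Step 3: the decomposition.* Put $g_0=g_{X^0}$ and $g_j=g_{j-1}\circ\gamma_j^{-1}$. These functions belong to $\mathcal G$ by invariance. Let $a_j=\mathrm E_{\mathbb Q}S_{X^j}(g_j)$.

By (10), $S_{X^{j-1}}+S_{W^j}=S_{Y^j}+S_{V^j}$. Since $W^j$ is independent of $g_{j-1}$, we have $\mathrm E_{\mathbb Q}S_{W^j}(g_{j-1})=0$. Given $V^j$, $\gamma_j$ and $g_{j-1}$, the mean of $S_{X^j}(g_j)$ is $(1-\eta)S_{V^j}(g_{j-1})$. Therefore
$$a_{j-1}=\mathrm E_{\mathbb Q}S_{Y^j}(g_{j-1})+\frac{a_j}{1-\eta}.$$
Iterating, and using (9) and (13), we get
$$(1-\eta)^{q+4}z\le q(1+2\eta)\,\mathrm EZ+\Delta+|a_q|.\tag{14}$$

*Step 4: the remainder.* We have
$$a_q=\mathrm E_{\mathbb P}\Big(\rho(X^0)\,S_{X^q}\big(g_{X^0}\circ\gamma_1^{-1}\circ\cdots\circ\gamma_q^{-1}\big)\Big).\tag{15}$$
Under $\mathbb P$, Step 1 shows that $Y^j$ and $V^j$ are independent with law $\nu^m$. It also shows that $X^j$ has law $\nu^m$ and is independent of $(\gamma_j,Y^j)$. The stages form a Markov chain in $j$, so their joint law can be generated backwards from $X^q\sim\nu^m$. Stage $j$ is reversed as follows.

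1. Draw a small rotation $\gamma_j$ and a sample $Y^j\sim\nu^m$, independently of each other and of everything already generated.
2. Independently for each $i$, put $V_i^j=\gamma_j^{-1}X_i^j$ with probability $(1-\eta)\frac{d(\gamma_j\nu)}{d\nu}(X_i^j)$. Otherwise draw $V_i^j$ from $\nu$.
3. Put $X_i^{j-1}=Y_i^j$ if neither $Y_i^j$ nor $V_i^j$ lies in $B_i^j$, and put $X_i^{j-1}=V_i^j$ otherwise.

Run this procedure from two independent starting samples $X^q$ and $\tilde X^q$, with the same auxiliary randomness. If $X_i^j=\tilde X_i^j$, then $X_i^{j-1}=\tilde X_i^{j-1}$. In any case, $X_i^{j-1}=\tilde X_i^{j-1}=Y^j_i$ unless one of $Y_i^j$, $V_i^j$, $\tilde V_i^j$ lies in $B_i^j$.

Condition on everything generated before stage $j$ is reversed. Then $V_i^j$ and $\tilde V_i^j$ are independent of $Y^j$, and by (5) each has a law bounded by $(\Lambda+1)\nu$. So a disagreement at index $i$ survives stage $j$ with conditional probability at most
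$$(2\Lambda+3)\,\mathrm E_{\mathbb P}\,\nu(B_i^j)\le\beta:=\frac{18(2\Lambda+3)\,u}{\eta^2\,n\,\min_j\tau_j^2}.$$
Here we used $\mathbb P\le\mathbb Q/\eta$, (11) and Lemma 1b). It follows that
$$\mathbb P\big(X^0\ne\tilde X^0\,\big|\,X^q,\tilde X^q\big)\le n\beta^q.$$
If $X^0$ is replaced by $\tilde X^0$ in (15), the expectation vanishes, because $(\tilde X^0,\gamma_1,\ldots,\gamma_q)$ is independent of $X^q$. Subtracting the two expressions gives
$$|a_q|\le2e^u\,\mathrm E_{\mathbb P}\big(\|S_{X^q}\|\,\mathbb 1(X^0\ne\tilde X^0)\big)\le2n^{1+t}\beta^q\,\mathrm EZ.\tag{16}$$

*Step 5: the thresholds.* For a), take $\tau_1=\eta$ and $\tau_j=\eta^4$ for $j\ge2$. Then $\beta=O(\log n/n)$. Since $q>1+t$, (16) gives $|a_q|=o(1)\,\mathrm EZ$, uniformly in $\mathcal G$.

By (11), (12) and Lemma 1,
$$\sum_i\mathrm E_{\mathbb Q}\|v_i^1\|_2^2\le2(1+\eta)u.$$
For $j\ge2$, (12) gives $\|v_i^j\|_2^2\le\eta^4\|\bar\lambda_i^j-1\|_1$. The conditional law of $W_i^1$ given $\mathcal F_{i-1}$ is $\nu$, and kernels preserving $\nu$ do not increase the total variation distance to $\nu$. Thus, by (10) and (11),
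$$\mathrm E_{\mathbb Q}\|\bar\lambda_i^j-1\|_1\le\mathrm E_{\mathbb Q}\|\lambda_i^1-1\|_1\le2\,\mathbb Q(V_i^1\ne W_i^1)\le36e_i/\eta^2.$$
So $\sum_i\mathrm E_{\mathbb Q}\|v_i^j\|_2^2\le36\eta^2u$ for $j\ge2$. By (8) and the Cauchy–Schwarz inequality,
$$\Delta\le\big(\sqrt{2(1+\eta)}+6q\eta\big)\,\sigma\sqrt{nu}.$$
Taking $\eta$ small and then $n$ large in (14), we obtain $z<(1+\epsilon)(q\,\mathrm EZ+\sigma\sqrt{2nu})$. This proves a).

For b), choose $\kappa'>\kappa$ with $q(1-2\kappa')>1+t$, and take all $\tau_j=n^{-\kappa'}$. Then $\beta=O(n^{2\kappa'-1}\log n)$, so again $|a_q|=o(1)\,\mathrm EZ$. By (8) and (12), $\Delta\le2qMn^{1-\kappa'}\le Mn^{1-\kappa}$ for large $n$. We conclude from (14) as before. ■

The choice $q=\lfloor t+2\rfloor$ in a) gives (3).

## 4 Global behaviour of the estimators

For the estimator (1), put
$$D_n=\sup_\theta|\hat f_n(\theta)-\mathrm E\hat f_n(\theta)|,\qquad s_n^2=\sup_\theta\mathrm{Var}\hat f_n(\theta),\qquad T_n=\sup_\theta\hat f_n(\theta).$$
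In the next theorem the functions $\delta_n$ need no regularity, may be arbitrarily high, and may be unrelated for different $n$.

**Theorem 3.** *Let $f$ be continuous and strictly positive on the circle, let $(\delta_n)$ be any sequence of bounded periodic Borel functions, and let $\epsilon>0$. Each of the following holds almost surely for all large $n$.*

*a) $D_n\le(1+\epsilon)\big(3\,\mathrm ED_n+s_n\sqrt{2\log n}\,\big)$.*

*b) If $\sup_n\int_0^{2\pi}|\delta_n|<\infty$, $q\ge3$ is an integer and $0<\kappa<\frac12-\frac1q$, then*
$$D_n\le(q+\epsilon)\,\mathrm ED_n+n^{-\kappa}.$$

*c) If $\delta_n\ge0$ for all $n$, then $(\frac12-\epsilon)\,\mathrm ET_n\le T_n\le(3+\epsilon)\,\mathrm ET_n$.*

Proof: The class $\{\delta_n(\theta-\cdot)\}$ is invariant, with $Z=nD_n$, $\sigma=\sqrt n\,s_n$ and $M\le\|f\|_\infty\int_0^{2\pi}|\delta_n|$. For a) and b), apply Theorem 2 with $t>1$ close to $1$, a smaller $\epsilon$ and, in b), a slightly larger $\kappa$. For c), apply Corollary 1b) with $q=3$. In each case the exceptional probabilities are summable. ■

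By b), for kernels bounded in $L^1$, any rate for $\mathrm ED_n$ that is polynomially slower than $n^{-1/2}$ is also an almost sure rate for $D_n$. The case $q=3$ gives the following quantitative link between consistency in mean and strong consistency.

**Corollary 2.** *Let $f$ be continuous and strictly positive on the circle. If $\sup_n\int_0^{2\pi}|\delta_n|<\infty$ and $\mathrm E\hat f_n\to f$ uniformly, then*
$$\limsup_{n\to\infty}\,\sup_\theta|\hat f_n(\theta)-f(\theta)|\le3\limsup_{n\to\infty}\,\mathrm E\sup_\theta|\hat f_n(\theta)-f(\theta)|\quad a.s.$$

Proof: The uniform error differs from $D_n$ by at most the uniform bias, which tends to zero. Apply Theorem 3b) with $q=3$ and let $\epsilon\to0$. ■

The PR-type estimator satisfies the last two assumptions for every bounded integrable $K$ with $\int K>0$ and every $h\to0$ (see Tenreiro, 2024, equation (5) and Theorem 1). For these densities, its strong uniform consistency therefore follows from uniform consistency in mean, with no further condition on the kernel or the bandwidth.

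## 5 Optimality

**Theorem 4.** *Let the observations be uniform on the circle.*

*a) If $1\le u\le n/2$ and $m=\lfloor(1-\epsilon)n\rfloor>q$, there is a set $A$ as in Theorem 1 for which every coupling fails with probability at least $c\min\big(1,n(u/n)^q\big)$, where $c=c(q,\epsilon)>0$.*

*b) In (3), the coefficient of $\sigma$ cannot be lowered. If $t\notin\mathbb N$, neither can the coefficient of $\mathrm EZ$.*

*c) The constants $3$ and $\sqrt2$ in Theorem 3a), $\frac12$ and $3$ in Theorem 3c), and $3$ in Corollary 2 are best possible, even when every $\delta_n$ is a probability density.*

Proof: Let $\ell=2^{-k}$, and let $\mathcal G_\ell$ be the class of indicators of half-open arcs of probability $\ell$. Let $\Phi_n$ be the largest number of observations in one such arc. Divide the circle into $1/\ell$ equal cells. Let $F$ be the event that no two observations fall in the same cell or in adjacent cells, and $G_q$ the event that some cell contains more than $q$ observations. If $6n\ell\le1$ and $n>q$, then
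$$P(\Phi_n=1)\ge P(F)\ge\prod_{i<n}(1-3i\ell)\ge e^{-3n^2\ell},\tag{17}$$
$$c_q\min\big(1,n(n\ell)^q\big)\le P(G_q)\le P(\Phi_n>q)\le n(n\ell)^q.\tag{18}$$
The last inequality in (18) is a union bound. For the first, a given cell contains more than $q$ observations with probability at least a constant times $(n\ell)^{q+1}$. These events are pairwise negatively correlated, so the second moment method applies.

For a), take $A=\{\Phi_n=1\}$ with $u/2<3n^2\ell\le u$. By (17), $A$ has probability at least $e^{-u}$. A sample with $\Phi_m>q$ cannot be covered by $q$ members of $A$, and (18) applies with $m$ in place of $n$.

For b), first let $n^2\ell$ be of order $(\log n)^{-1/2}$. For the class $\mathcal G_\ell$ we have $Z=\Phi_n-n\ell$ and $n\sigma^2\log n\to0$. By (18), $\mathrm EZ\to1$ and
$$P\big(\Phi_n\ge\lfloor t+2\rfloor\big)=n^{-\lfloor t\rfloor+o(1)},$$
which eventually exceeds $n^{-t}$ if $t\notin\mathbb N$. Next let $\ell=1/2$. Then $\mathrm EZ=O(\sqrt n)$ by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). Binomial moderate deviations for a single half circle give
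$$P\big(Z>a\sigma\sqrt{n\log n}\,\big)\ge n^{-a^2/2+o(1)},\tag{19}$$
which eventually exceeds $n^{-t}$ if $0<a<\sqrt{2t}$.

For c), take
$$\delta_n(\theta)=(2\pi\ell_n)^{-1}\,\mathbb 1_{[0,2\pi\ell_n[}\big(2^{n^2}\theta\bmod2\pi\big),\qquad\ell_n=2^{-k_n},\quad k_n=O(\log n),$$
and compute $\Phi_n$, $F$ and $G_q$ from the uniform points $2^{n^2}X_i\bmod2\pi$. Their cells are determined by the binary digits of the $X_i/2\pi$ in places $n^2+1,\ldots,n^2+k_n$. These blocks of digits are disjoint for large $n$. Events defined by the cell counts are thus independent for different $n$, and the second Borel–Cantelli lemma applies. Note that $2\pi T_n=\Phi_n/(n\ell_n)$.

If $n^2\ell_n$ is of order $(\log n)^{-1/2}$, then $\mathrm E\Phi_n\to1$ and $P(G_2)\ge c/(n\log n)$. So almost surely $\Phi_n\ge3$ infinitely often. Moreover $2\pi D_n=\Phi_n/(n\ell_n)-1$ and $s_n\sqrt{\log n}=o(\mathrm ED_n)$. The constant $3$ is therefore attained in Theorem 3a) and c). The kernel $n\ell_n\delta_n+(1-n\ell_n)/(2\pi)$ gives an unbiased estimator with uniform error $(\Phi_n-n\ell_n)/(2\pi)$, so it is also attained in Corollary 2.

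If $n^2\ell_n$ is of order $(\log n)^{1/2}$, then $P(\Phi_n=1)\le\exp\big(-\binom n2\ell_n\big)\to0$, and (18) gives $\mathrm E\Phi_n\to2$. By (17), $P(F)\ge1/n$ for large $n$, so almost surely $\Phi_n=1$ infinitely often. This attains the constant $1/2$.

Finally, if $\ell_n=1/2$, then $\mathrm ED_n=O(s_n)$. The estimate (19), applied to the count of one cell, shows that almost surely $D_n>as_n\sqrt{\log n}$ infinitely often, for every $a<\sqrt2$. ■

## 6 Conclusion

For samples from a continuous and strictly positive density, rotation invariance replaces the envelope in Talagrand's inequality, at each polynomial probability level, by an integer multiple of the mean. The integer counts the typical samples needed to rebuild an exceptional one, and the extremal case is the birthday problem. For circular kernel estimators this gives almost sure bounds with best possible constants and no restriction on the shape or height of the kernels. We have not treated densities with zeros or lower deviations of the centred process, and we do not claim that the constants of Theorem 3b) are optimal for $q>3$.
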